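# The memory cost of beating sampled projection in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression from randomly sampled rows when the samples are read once, memory is limited, and the answer may not depend on their order. The sampled projection of Chen, Varma, Singh and Kovačević meets these constraints with $p$ running sums, but its error grows with the signal strength. Least squares has no such term, but keeps about $p^2/2$ sums. We determine the best error at every memory size in between. For $m$ Gaussian rows, noise variance $\sigma^2$, signal power $r^2$ and $B$ bits of memory, the optimal mean square prediction error is

$$\frac pm\left[\sigma^2+r^2\Big(1-\frac{4B}{p^2\log_2m}\Big)_++o(1)\right]$$

as $p$ and $\log m/\log p$ grow. Thus sampled projection is optimal, constant included, until the memory reaches the order needed by least squares. The lower bound allows arbitrary measurable updates and decoders, and an explicit estimator attains it.

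## I. Introduction

Many measurement systems never hold their samples in one place. A sensor network merges readings on the way to a base station [3], and a secure aggregation protocol releases only a sum of reports [4]. A statistical procedure for such a system should keep a small summary, and its result should not depend on which sample came first.

For linear regression, Chen, Varma, Singh and Kovačević [1] proposed the *sampled projection* (SampleProj). It replaces the Gram matrix of the sampled rows by that of the whole data matrix, and so it is a single running sum in $\mathbb R^p$. Its mean square error (MSE) contains a term proportional to the signal power, which is why the optimal sampling scores in [1] depend on the noise-to-signal ratio. Sampled least squares [2] removes this term by also accumulating a $p\times p$ matrix. We ask how much of the signal term a smaller summary can remove.

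For regression with bounded memory, quadratic lower bounds are known for fitting a given set of equations [5], [6]. For independent Gaussian rows with exponentially small noise, [7] showed that subquadratic memory increases the number of samples needed for high precision, and [8] obtained the sharp order in the noiseless case. These results do not concern a fixed noise level and many samples. There, an order-dependent method such as averaged stochastic gradient descent is efficient with linear memory [9].

For order-invariant computation, the class we use is that of symmetric streaming algorithms [10]. Under related invariances, turnstile algorithms reduce to linear sketches [11], and order-invariant gradient learners see the data through a fixed feature map [12]. In statistics, the best variance for a *given* set of moments is classical [13], and an approximately sufficient statistic costs $\frac12\log m$ bits per parameter when computed from the whole sample [14]. To our knowledge, no earlier result bounds the regression error of every order-invariant summary of a given size.

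In this paper, we find that error to first order. The analysis shows that (1) with $o(p^2\log m)$ bits, no order-invariant estimator improves on SampleProj; (2) beyond that, each $\frac12\log_2m$ bits is worth one entry of the sampled Gram matrix, and no other use of the bits does better; and (3) for estimation the entries to keep are those involving the weakest directions of the design, while for prediction all entries are equally valuable.

The main contribution is the lower bound. We first show that the influence functions of a $B$-bit order-invariant estimator, at most parameter values, lie near one space of dimension about $2B/\log_2m$. We then show that no space of $k$ functions is more useful than $k$ Gram entries.

## II. Background

Consider the model $\mathbf y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has rows $\mathbf x_l^T$ and the noise entries are independent with variance $\sigma^2$. Draw indices $l_1,\dots,l_m$ independently from sampling scores $\{\pi_l\}$. SampleProj is

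$$\widehat\beta^{\rm P}=\frac1m\sum_{i=1}^m\frac{(X^TX)^{-1}\mathbf x_{l_i}y_{l_i}}{\pi_{l_i}}.$$

We take Gaussian rows and noise, uniform scores, and the limit $n\to\infty$. Corollary 4 returns to finite $n$. After whitening, a sample is

$$\mathbf x\sim\mathcal N(0,I_p),\qquad y=\mathbf x^T\beta+\epsilon,\qquad\epsilon\sim\mathcal N(0,\sigma^2),$$

and $\widehat\beta^{\rm P}=m^{-1}\sum_i\mathbf x_iy_i$. For $\|\beta\|=r$, the MSE formula of [1] becomes

$$\mathbb E\|\widehat\beta^{\rm P}-\beta\|^2=\frac{p\sigma^2+(p+1)r^2}{m}.\tag{1}$$

Least squares on the same samples has MSE $p\sigma^2/(m-p-1)$.

We use the loss $\sum_ua_u(\widehat\beta_u-\beta_u)^2$ with weights $a_u\in[0,1]$. Suppose that the original rows have a known covariance with eigenvalues $\lambda_u$, and that we whiten in its eigenbasis. Then $a_u=1$ gives the error of the *predictor*, and $a_u=\lambda_{\min}/\lambda_u$ gives the error of the *estimator*, up to scale.

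## III. Proposed Method

### A. Problem Formulation

To allow randomized methods, each sample carries an independent tag $\omega$, uniform on $[0,1]$. We write $z=(\mathbf x,y,\omega)$, and $P_\beta$ and $\mathbb E_\beta$ for its law and expectation.

Let $\mathcal S(B)$ be the class of estimators $\widehat\beta(z_1,\dots,z_m)$ with two properties.

- **One pass.** The estimator is a function of a final state $S_m$. Here $S_0$ is fixed, $S_i=T_i(S_{i-1},z_i)\in\{0,1\}^B$, and the $T_i$ are arbitrary measurable maps.
- **Order invariance.** Permuting $z_1,\dots,z_m$ never changes the output.

The class contains every function of a $B$-bit sum, and every function of a $B$-bit summary formed by a commutative and associative merge. Any record of which rows were sampled counts toward $B$.

Fix $r,\sigma>0$, and let $\operatorname{avg}$ denote the uniform average over the sphere $\|\beta\|=r$. We seek

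$$\mathcal R(B)=\inf_{\widehat\beta\in\mathcal S(B)}\operatorname{avg}\,\mathbb E_\beta\sum_ua_u(\widehat\beta_u-\beta_u)^2.$$

Since this is an average, a random seed shared by all samples cannot lower it.

Our estimator uses Gram entries as control variates. Let $\Delta=m^{-1}\sum_i\mathbf x_i\mathbf x_i^T-I$. Choose a set $\mathcal K$ of $k$ out of the $D=p(p+1)/2$ unordered pairs $\{i,j\}$, with $i=j$ allowed. Let $\Delta_{\mathcal K}$ keep those entries of $\Delta$ and set the others to zero. The *corrected projection* is

$$\widehat\beta^{\mathcal K}=(I-\Delta_{\mathcal K})\widehat\beta^{\rm P}.\tag{2}$$

Like SampleProj, it inverts no matrix that depends on the samples.

### B. Statistical Analysis

We establish:

- the error and memory of the corrected projection (Theorem 1);
- a matching lower bound for all of $\mathcal S(B)$ (Theorem 2); and
- the resulting tradeoff and its extensions (Corollaries 1–4).

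All constants depend only on $\sigma^2/r^2$. The proofs are in the Appendix.

**Lemma 1.** For $m\ge p^5$ and $\|\beta\|=r$,

$$m\,\mathbb E_\beta\sum_ua_u(\widehat\beta^{\mathcal K}_u-\beta_u)^2=\sum_ua_u\Big(\sigma^2+\sum_{j:\{u,j\}\notin\mathcal K}(1+\delta_{uj})\beta_j^2\Big)+O(\sigma^2p^{-1/2}).$$

**Lemma 2.** For $p\ge2$ and $m\ge p^5$, a rounded version of (2) satisfies the same formula and belongs to $\mathcal S(B)$ whenever

$$B\ge\tfrac k2\log_2(mp^{10})+3p\log_2m.\tag{3}$$

Let $\operatorname{tail}_k(a)$ be the sum of the $D$ numbers $a_i+a_j$, $i\le j$, after the $k$ largest are removed. It is zero for $k\ge D$. Define

$$V(k)=\sigma^2\sum_ua_u+\frac{r^2}{p}\operatorname{tail}_k(a).$$

**Theorem 1.** Under the conditions of Lemma 2, keeping the $k$ pairs with the largest $a_i+a_j$ gives

$$m\,\mathcal R(B)\le V(k)+O(\sigma^2p^{-1/2}).$$

Our main result is the converse.

**Theorem 2.** There are constants $c,C_0>0$ such that, for all $p\ge C_0$, $m\ge p^{2C_0}$ and $B$,

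$$m\,\mathcal R(B)\ge V(k)-C_0\sigma^2p^{1-c},\qquad k=\left\lceil\frac{2B}{\log_2(m/p^{C_0})}\right\rceil.\tag{4}$$

The idea is that a summary which does not track the quadratic form $\mathbf x^TM\mathbf x$ confuses two things: a fluctuation of the sampled Gram matrix along $M$, and a change of $\beta$ along $M\beta$. The proof shows that one summary cannot track a different set of forms for each $\beta$.

**Corollary 1.** Let $p\to\infty$, $\log m/\log p\to\infty$ and $B\ge3p\log_2m$. Then

$$m\,\mathcal R(B)=V\big(\lceil2B/\log_2m\rceil\big)+o(p).$$

For the predictor, this is

$$\mathcal R(B)=\frac pm\left[\sigma^2+r^2\Big(1-\frac{4B}{p^2\log_2m}\Big)_++o(1)\right],$$

and the same expression gives the minimax error over $\|\beta\|\le r$.

The optimality of SampleProj needs only polynomially many samples.

**Corollary 2.** Let $p\to\infty$, $m\ge p^{2C_0}$ and $B=o(p^2\log m)$. Every estimator in $\mathcal S(B)$ has average prediction error at least $1-o(1)$ times (1).

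Unlimited precision does not help a smooth estimator with few moments.

**Corollary 3.** Let $\phi(z)\in\mathbb R^k$ have bounded second moments for $\beta$ on the sphere. Let $\Theta$ be differentiable, with $\Theta(\mathbb E_\beta\phi)=\beta$ there, and set $\widehat\beta=\Theta(m^{-1}\sum_i\phi(z_i))$. If $\tau_u^2(\beta)$ is the asymptotic variance of $\sqrt m(\widehat\beta_u-\beta_u)$, then for $p\ge C_0$,

$$\operatorname{avg}\sum_ua_u\tau_u^2\ge V(k)-C_0\sigma^2p^{1-c}.$$

Finally, it does not help to know a large data matrix in advance.

**Corollary 4.** Fix $p,m,B$, and let $X$ consist of the first $n$ terms of an independent $\mathcal N(0,I_p)$ sequence. Consider one-pass, order-invariant, $B$-bit estimators that may depend on $X$ and that read the row index, response and tag of $m$ uniform draws. Almost surely, the lower limit of their optimal average risk as $n\to\infty$ is at least $\mathcal R(B)$.

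## IV. Numerical Evaluation

We evaluate the formulas on one example; no simulation is involved. Let $r^2/\sigma^2=24$ and $\lambda_u\propto1/u$, so that the estimator has weights $a_u=u/p$. For large $p$, the numbers $a_i+a_j$ follow the triangular law on $[0,2]$. The table gives the limiting ratio of the optimal error to the least squares error.

| $4B/(p^2\log_2m)$ | 0 | 1/8 | 1/2 | 7/8 | 1 |
|---|---|---|---|---|---|
| Predictor | 25 | 22 | 13 | 4 | 1 |
| Estimator | 25 | 20 | 9 | 2 | 1 |

The first column is attained by SampleProj. With half the memory needed to match least squares, the prediction error is still thirteen times as large.

## V. Conclusions

We determined how the error of order-invariant linear regression falls with memory. The signal term of SampleProj is unavoidable for small summaries, and storing entries of the sampled Gram matrix removes it at the best possible rate.

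The result concerns Gaussian rows, uniform sampling and a fixed noise-to-signal ratio, and the exponent $C_0$ depends on that ratio. For $m=p^K$, the two bounds on the cost of a Gram entry differ by a factor $1+O(1/K)$. The noiseless case, sample sizes close to $p$, and the joint choice of summary and sampling scores remain open.

## References

[1] S. Chen, R. Varma, A. Singh and J. Kovačević, "A statistical perspective of sampling scores for linear regression," arXiv:1507.05870, 2015.

[2] P. Ma, M. W. Mahoney and B. Yu, "A statistical perspective on algorithmic leveraging," *J. Mach. Learn. Res.*, vol. 16, 2015.

[3] S. Madden, M. J. Franklin, J. M. Hellerstein and W. Hong, "TAG: A tiny aggregation service for ad-hoc sensor networks," *OSDI*, 2002.

[4] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *CCS*, 2017.

[5] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

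[6] Y. Dagan, G. Kur and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498, 2019.

[7] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544, 2019.

[8] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[9] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[10] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina, "On the complexity of processing massive, unordered, distributed data," arXiv:cs/0611108, 2006.

[11] Y. Li, H. L. Nguyen and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," *STOC*, 2014.

[12] "Order-invariant online learning forces an exponential family," arXiv:2612.28764, 2026.

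[13] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, 1982.

[14] M. Hayashi and V. Y. F. Tan, "Minimum rates of approximate sufficient statistics," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[16] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[17] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[18] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[19] S. G. Bobkov, G. P. Chistyakov and F. Götze, "Second-order concentration on the sphere," *Commun. Contemp. Math.*, vol. 19, 2017.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

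## Appendix

We rescale so that $\sigma=1$. The constants $c,C>0$ depend only on $r$ and may change from line to line. We write $\|\cdot\|_\beta$ for the $L^2(P_\beta)$ norm, $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor, and $e_u$ for the coordinate vectors. Note that $V(k)\le Cp$ and $0\le V(k)-V(k+1)\le2r^2/p$.

### A. Proof of Theorem 1

We first prove Lemma 1. With $\xi=m^{-1}\sum_i\epsilon_i\mathbf x_i$,

$$\widehat\beta^{\mathcal K}-\beta=\big[(\Delta-\Delta_{\mathcal K})\beta+\xi\big]-\Delta_{\mathcal K}(\widehat\beta^{\rm P}-\beta).$$

For fixed $u$, the variables $\epsilon x_u$ and $x_ux_j-\delta_{uj}$, $j\le p$, are centered and uncorrelated. Their variances are $1$ and $1+\delta_{uj}$. So the bracket gives exactly the main term of the lemma, and its root mean square is at most $C\sqrt{p/m}$.

Every entry of $\Delta$ and of $\widehat\beta^{\rm P}-\beta$ has $L^4$ norm at most $C/\sqrt m$. The last term therefore has root mean square at most $Cp^{3/2}/m\le C/(p\sqrt m)$. This proves Lemma 1.

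For Lemma 2 we use the standard devices of dithered rounding and modular sums. Put $\delta=p^{-2}$. To accumulate a scalar $\phi(z)$, replace it by $\delta\lfloor\phi/\delta+\omega\rfloor$. The rounding errors are independent across samples, centered, and at most $\delta$ in size. Thus the rounded sum $\widetilde S$ is within $C\delta\sqrt m$ of the true sum in $L^4$.

Store $\widetilde S/\delta$ modulo an integer $Q$, and decode to the representative nearest zero. The decoded value $\widehat S$ equals $\widetilde S$ when $|\widetilde S|<\delta Q/2$, and always $|\widehat S|\le|\widetilde S|$. Hence

$$|\widehat S-\widetilde S|\le4\widetilde S^2/(\delta Q).$$

For $\phi=x_ix_j-\delta_{ij}$ we have $\|\widetilde S\|_{L^8}\le C\sqrt m$, and we take $Q=\lceil\sqrt m/\delta^2\rceil$. For $\phi=x_uy$ we have $\|\widetilde S\|_{L^8}\le Cm$, and we take $Q=\lceil m^{3/2}/\delta^2\rceil$.

Every entry of $\Delta_{\mathcal K}$ and $\widehat\beta^{\rm P}$ is then recovered within $C\delta/\sqrt m$ in $L^4$. The estimator changes by at most $Cp\delta/\sqrt m=C/(p\sqrt m)$ in root mean square. The counters are order invariant and fit within (3), which proves Lemma 2.

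Finally, $\operatorname{avg}\beta_j^2=r^2/p$. Each omitted pair $\{i,j\}$ thus contributes $r^2(a_i+a_j)/p$ to the average of the formula in Lemma 1. ∎

### B. Proof of Theorem 2

Throughout, $p$ is large. Let $\widehat\beta\in\mathcal S(B)$. Clipping each coordinate to $[-r,r]$ does not increase the loss, so we assume that $\widehat\beta$ is bounded. Define

$$\rho_u(\beta)=m\,\mathbb E_\beta(\widehat\beta_u-\beta_u)^2,\qquad\psi_{\beta,u}(z)=m\big(\mathbb E_\beta[\widehat\beta_u\mid z_1=z]-\mathbb E_\beta\widehat\beta_u\big).$$

We call $\psi_{\beta,u}$ an influence function, and call the pair $(\beta,u)$ *tame* if $\rho_u(\beta)\le p$.

The symmetric function $F=m\widehat\beta_u$ has a Hoeffding decomposition [15]. Its symmetric kernels $f_q$, defined pointwise by inclusion–exclusion, satisfy $f_1=\psi_{\beta,u}$ and

$$\mathbb E_\beta[F\mid z_1,\dots,z_N]=\mathbb E_\beta F+\sum_{\emptyset\ne I\subseteq[N]}f_{|I|}(z_I),\qquad\binom mq\mathbb E_\beta f_q^2\le\operatorname{Var}_\beta F\le m\rho_u.\tag{5}$$

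In particular, $\|\psi_{\beta,u}\|_\beta^2\le\rho_u$.

Let $\mu$ be the product of $\mathcal N(0,I_p)$ for $\mathbf x$ with Lebesgue measure for $y\in\mathbb R$ and $\omega\in[0,1]$. If $\varphi$ is the standard normal density, then $dP_\beta=\varphi(y-\mathbf x^T\beta)\,d\mu$. Put

$$Y=\sqrt{(\ln p)/2},\qquad\Omega=\{|y|\le Y,\ \|\mathbf x\|\le p\}.$$

We have $P_\beta\le\mu$, $Y\le\mu(\Omega)\le2Y$ and $P_\beta(\Omega^c)\le Cp^{-c}$. Moreover, for $t>0$,

$$P_\beta\ge\varphi(Y+t)\,\mu\ \text{ on }\ \Omega\cap\{|\mathbf x^T\beta|\le t\},\qquad\mu\big(\Omega\cap\{|\mathbf x^T\beta|>t\}\big)\le4Ye^{-t^2/(2r^2)}.\tag{6}$$

#### 1) From bits to dimension

**Lemma 3.** Fix $A\ge1$ and let $\eta=p^{-A}$. Let $C_0$ be large enough in terms of $A$ and $r$, and let $p,m,k$ be as in Theorem 2, with $k<D$. There is a space $L$ of bounded functions, with $\dim L\le k+2$, that has the following property. With probability at least $1-1/p$, a uniformly random pair $(\beta,u)$ either is not tame or satisfies

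$$\mu\big(\Omega\cap\{|\psi_{\beta,u}-f|>\eta\}\big)\le\eta\quad\text{for some }f\in L.\tag{7}$$

*Proof.* Here "poly" denotes a power of $p$ whose exponent depends only on $A$ and $r$. Put $d=k+2\le p^2$ and $J=p^4$. We first consider any list of at most $J$ tame pairs $(\beta^s,u_s)$, with influence functions $\psi_s$.

*Step 1: a common measure.* Let $\Omega'\subseteq\Omega$ be the set on which $|\mathbf x^T\beta^s|\le t$ and $|\psi_s|\le U$ for all $s$. By (6), a choice $t=O(\sqrt{\ln p})$ makes the first conditions remove $\mu$-measure at most $\eta/4$. On what remains, $\mu\le\mathrm{poly}\cdot P_{\beta^s}$ for every $s$.

Since $\|\psi_s\|_{\beta^s}^2\le p$, Chebyshev's inequality gives $U=\mathrm{poly}$ with $\mu(\Omega\setminus\Omega')\le\eta/2$. Let $Q$ be the normalized restriction of $\mu$ to $\Omega'$. Then $2Q\le\Lambda P_{\beta^s}$ for all $s$, with $\Lambda=\mathrm{poly}$.

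We claim that the constant function and at most $d-1$ of the $\psi_s$ span a space at $L^2(Q)$ distance less than $\eta^2$ from every $\psi_s$. Steps 2 and 3 prove this by contradiction.

*Step 2: independent directions.* We use the maximal volume principle [16]. Let $W_j$ be the largest determinant of the $Q$-covariance matrix of $j$ of the $\psi_s$. If the claim fails, then $W_{d-1}>0$. Adding a function at distance at least $\eta^2$ to a maximizing $(d-1)$-tuple also gives $W_d\ge\eta^4W_{d-1}$.

Relabel so that $\Psi=(\psi_1,\dots,\psi_d)$ attains $W_d$, and let $\Gamma$ be its covariance. Cramer's rule gives $(\Gamma^{-1})_{jj}\le W_{d-1}/W_d\le\eta^{-4}$. So the entries of $\widetilde\Psi=\Gamma^{-1}(\Psi-\mathbb E_Q\Psi)$ are bounded on $\Omega'$ by some $1/\kappa=\mathrm{poly}$. The probability measures $Q_j=(1+\kappa\widetilde\Psi_j)Q$ then satisfy

$$Q_j\le\Lambda P_{\beta^s}\ \text{ for all }s,\qquad\mathbb E_{Q_j}\Psi=\mathbb E_Q\Psi+\kappa e_j.$$

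*Step 3: too many memory states.* For each type $j\le d$, draw $2R$ blocks of $\ell$ points from $Q_j$, all independently. This gives a pool of $N=2dR\ell$ points. Let $f_{s,q}$ be the kernels in (5) for the pair $s$. For a pool index $i$, define

$$\zeta_i=\sum_{s\le d}\ \sum_{I\subseteq[N]:\ i\in I,\ |I|\ge2}|f_{s,|I|}(z_I)|.$$

We use (5), $\binom mq\ge(m/q)^q$ and $q^{q/2}\le3(q-1)!$. When $N\Lambda\le\sqrt m/2$, they give

$$\mathbb E\zeta_i\le d\sum_{q=2}^N\binom{N-1}{q-1}\Lambda^q\sqrt{mp}\binom mq^{-1/2}\le3d\sqrt p\,\Lambda\sum_{q\ge2}\Big(\frac{N\Lambda}{\sqrt m}\Big)^{q-1}\le\frac{6d\sqrt p\,\Lambda^2N}{\sqrt m}.$$

Call a block of type $j$ *good* if both of the following hold:

- its average of $\Psi$ is within $\kappa/(4d)$ of $\mathbb E_Q\Psi+\kappa e_j$ in the maximum norm;
- its average of $\zeta_i$ is at most $\kappa/(4d)$.

Choose $\ell=\mathrm{poly}$, and then $R=\lfloor\sqrt{m/p^{C_0}}\rfloor$ with $C_0$ large. By the Chebyshev and Markov inequalities, each block is bad with probability at most $1/(4d)$. A given type then has more than $R$ bad blocks with probability at most $1/(2d)$. We may therefore fix a pool with at least $R$ good blocks of every type.

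For $\nu\in\{0,\dots,R\}^d$, let $I_\nu$ index the points in the first $\nu_j$ good blocks of each type $j$. Feed these points to the algorithm as the start of its input.

Suppose that $\nu\ne\nu'$ have the same coordinate sum and lead to the same state. The outputs then agree for every continuation, so the conditional expectations in (5) agree for every $s\le d$. Subsets of $I_\nu\cap I_{\nu'}$ cancel, and every other subset contains an index of $I_\nu\triangle I_{\nu'}$. Consequently,

$$\Big\|\sum_{i\in I_\nu}\Psi(z_i)-\sum_{i\in I_{\nu'}}\Psi(z_i)\Big\|_\infty\le\sum_{i\in I_\nu\triangle I_{\nu'}}\zeta_i\le\frac{\ell\kappa}{4d}\|\nu-\nu'\|_1.$$

The terms $\mathbb E_Q\Psi$ cancel on the left, because the two inputs have equal length. So the left side is at least $\ell\kappa\|\nu-\nu'\|_\infty-\frac{\ell\kappa}{4d}\|\nu-\nu'\|_1$. This gives $\|\nu-\nu'\|_\infty\le\|\nu-\nu'\|_1/(2d)$, which is impossible.

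Thus the coordinate sum and the state determine $\nu$, and

$$(R+1)^d\le(dR+1)2^B\le d(R+1)2^B.$$

But $(R+1)^{d-2}\ge2^B$ by the definition of $k$, and $R+1>p^{C_0/2}\ge d$. This contradiction proves the claim.

*Step 4: from a list to most pairs.* Since $2Y\eta^2\le\eta/2$, the claim and Chebyshev's inequality give (7) for every pair in the list. We finish by sample compression [17].

Say that a tuple of $d-1$ pairs *covers* a pair if the latter is not tame, or satisfies (7) with $f$ a rational combination of $1$ and the influence functions of the tuple. Rational coefficients make this condition measurable. They suffice because the inequality in the claim is strict.

Among $J$ independent uniform pairs, some $d-1$ always cover all the others. If every tuple covered a random pair with probability less than $1-1/p$, a union bound would give

$$1\le J^{d-1}(1-1/p)^{J-d+1}.$$

This is false for large $p$. So some tuple covers with probability at least $1-1/p$, and it supplies $L$. ∎

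#### 2) What a space of small dimension cannot detect

Put $\epsilon=y-\mathbf x^T\beta$ and $\tilde{\mathbf x}=\mathbf x-\epsilon\beta$. Under $P_\beta$, the law of $\tilde{\mathbf x}$ is $\mathcal N(0,I+\beta\beta^T)$. Given an orthogonal projection $\mathcal P$ on the space of symmetric matrices, define

$$M_u=\mathcal P\Big(\frac{e_u\beta^T+\beta e_u^T}{2}\Big),\qquad g_u=\big\langle M_u,\ \tilde{\mathbf x}\tilde{\mathbf x}^T-I-\beta\beta^T\big\rangle.$$

The moment formulas for Gaussian quadratic forms give

$$\Big\|\sum_ut_ug_u\Big\|_\beta\le C\|t\|\quad(t\in\mathbb R^p),\qquad\mathbb E_\beta g_u^4\le C.\tag{8}$$

**Lemma 4.** Let $L$ be a space of functions that are square integrable on $(\Omega,\mu)$, with $\dim L\le p^2$. There are a function $b$ with values in $[0,1]$, vanishing outside $\Omega$, and a projection $\mathcal P$ of rank at least $D-\dim L$, both independent of $\beta$, such that:

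1. $P_\beta(b\ne1)\le Cp^{-c}$ for every $\beta$ on the sphere;
2. $\|f\|_\infty\le p^{C_1}\|f\|_\beta$ for every $f\in bL$ and every such $\beta$, where $C_1$ depends only on $r$;
3. $\operatorname{avg}\sum_u\|\Pi_\beta g_u\|_\beta^2\le C\sqrt p$, where $\Pi_\beta$ is the $L^2(P_\beta)$ projection onto $bL$.

*Proof. Step 1: bounding the leverage.* We use the coherence-reducing reweighting of [18]. Identify functions that agree almost everywhere on $\Omega$. Put $T=p^3$ and $w_0=1$, and define on $\Omega$

$$K_j(z)=\sup_{0\ne f\in L}\frac{f(z)^2}{\int_\Omega w_jf^2\,d\mu},\qquad w_{j+1}=\min(1,T/K_j).$$

By induction, the $w_j$ are positive and decreasing. Also $\int_\Omega w_jK_j\,d\mu\le\dim L$, while $w_jK_j\ge T$ wherever $w_{j+1}<1$. Hence $\mu(w_{j+1}<1)\le1/p$.

The limit $w$ satisfies $\mu(w<1)\le1/p$ and $wf^2\le T\int_\Omega wf^2d\mu$ for $f\in L$. Set $b=\sqrt w\,\mathbf 1_\Omega$. Part 1 follows, and

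$$f^2\le T\|f\|_\mu^2\qquad(f\in bL).\tag{9}$$

By (6) and (9), at least half of $\int f^2d\mu$ comes from the set $|\mathbf x^T\beta|\le3r\sqrt{\ln p}$. On that part of $\Omega$ we have $P_\beta\ge p^{-C}\mu$. This proves part 2.

*Step 2: few functions are small under $P_\beta$.* Let $\{f_i\}$ be an $L^2(\mu)$-orthonormal basis of $bL$, and put $K(z,z')=\sum_if_i(z)f_i(z')$. Then $|K|\le T$ by (9), and $\|K\|_{L^2(\mu\otimes\mu)}\le p$.

Let $\chi$ be the normalized Hermite polynomial of degree $8$, and write $\theta=\beta/r$. Define the matrix

$$(Z_\beta)_{ij}=\int f_if_j\,\chi(\theta^T\mathbf x)\,d\mu.$$

With $\Xi(\mathbf x,\mathbf x')=\operatorname{avg}\chi(\theta^T\mathbf x)\chi(\theta^T\mathbf x')$, we have $\operatorname{avg}\|Z_\beta\|_F^2=\iint K^2\,\Xi\,d\mu\,d\mu$.

For Gaussian $\mathbf x$, $\mathbb E\chi(\theta^T\mathbf x)\chi(\theta'^T\mathbf x)=(\theta^T\theta')^8$. So the Gaussian mean square of $\Xi$ is $\mathbb E(\theta^T\theta')^{16}\le Cp^{-8}$, where $\theta,\theta'$ are independent uniform unit vectors. Since $K$ vanishes outside $\Omega\times\Omega$, the Cauchy–Schwarz inequality gives

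$$\operatorname{avg}\|Z_\beta\|_F^2\le T\cdot p\cdot2Y\cdot Cp^{-4}\le CY.\tag{10}$$

Let $L_\beta\subseteq bL$ be spanned by the eigenvectors of $Z_\beta$ with eigenvalue at most $1$. Its codimension is at most $\|Z_\beta\|_F^2$.

Choose absolute constants $C_2,t_0$ such that $\chi\ge-C_2$ everywhere and $\chi\ge C_2+2$ outside $[-t_0,t_0]$. For $f\in L_\beta$ we have $\int f^2\chi(\theta^T\mathbf x)\,d\mu\le\int f^2d\mu$. Therefore at least half of $\int f^2d\mu$ comes from $|\theta^T\mathbf x|\le t_0$. By (6),

$$\|f\|_\beta^2\ge\tfrac12\varphi(Y+rt_0)\|f\|_\mu^2\ge cp^{-1/2}\|f\|_\mu^2\qquad(f\in L_\beta).\tag{11}$$

*Step 3: choosing $\mathcal P$.* For $\|\beta\|^2<1+r^2$, let $n_\beta(\mathbf x,y)$ be the centered Gaussian density with covariance

$$\begin{pmatrix}I&\beta\\\beta^T&1+r^2\end{pmatrix},$$

and put $H_\beta f=\int f\,\nabla_{\mathbf x}^2n_\beta\;d\mathbf x\,dy\,d\omega$. On the sphere, $n_\beta$ is the density of a sample, and differentiation gives

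$$H_\beta f=\mathbb E_\beta\big[f\,(\tilde{\mathbf x}\tilde{\mathbf x}^T-I-\beta\beta^T)\big].$$

Characteristic functions show that $\partial_{\beta_j}n_\beta=\partial_{x_j}\partial_yn_\beta$. Thus $\nabla_\beta H_\beta f$ and $\nabla_\beta^2H_\beta f$ are subtensors of $\int f\,\nabla^4n_\beta$ and $\int f\,\nabla^6n_\beta$, where $\nabla$ acts on $(\mathbf x,y)$. On the sphere the inverse covariance has norm at most $C$. After whitening, Bessel's inequality for Hermite polynomials therefore gives

$$\|\nabla_\beta H_\beta f\|_F+\|\nabla_\beta^2H_\beta f\|_F\le C\|f\|_\beta\le C\|f\|_\mu.\tag{12}$$

Put $\bar Hf=\operatorname{avg}H_\beta f$ and $G_jf=\operatorname{avg}\partial_{\beta_j}H_\beta f$, and write

$$H_\beta f=\bar Hf+\sum_j\beta_jG_jf+\mathcal E_\beta f.$$

The Poincaré inequality on the sphere states that $\operatorname{Var}F\le\frac{r^2}{p-1}\operatorname{avg}\|\nabla F\|^2$. We apply it twice, as in [19]: first to $\mathcal E_\beta f$, and then to its gradient. Both have mean zero. With (12), we obtain

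$$\operatorname{avg}\|\mathcal E_\beta f\|_F^2\le Cp^{-2}\|f\|_\mu^2,\qquad\sum_j\|G_jf\|_F^2\le C\|f\|_\mu^2.\tag{13}$$

Let $\mathcal P$ project onto the orthogonal complement of $\bar H(bL)$. Its rank is at least $D-\dim L$. Define matrices $N_u(f)$ by $N_u(f)_{jl}=(\mathcal PG_jf)_{ul}$. For $f\in bL$,

$$\mathbb E_\beta[fg_u]=e_u^T(\mathcal PH_\beta f)\beta=\beta^TN_u(f)\beta+e_u^T(\mathcal P\mathcal E_\beta f)\beta.$$

Every matrix $N$ satisfies $\operatorname{avg}(\beta^TN\beta)^2\le r^4p^{-2}\big((\operatorname{Tr}N)^2+2\|N\|_F^2\big)$. By (13), $\sum_u\|N_u(f)\|_F^2\le C\|f\|_\mu^2$. In particular, the linear functional $f\mapsto\operatorname{Tr}N_u(f)$ has norm at most $C\sqrt p$, so $\sum_i(\operatorname{Tr}N_u(f_i))^2\le Cp$ for each $u$. Summing over $u$ and $i$ gives

$$\operatorname{avg}\sum_{u,i}\big(\mathbb E_\beta[f_ig_u]\big)^2\le Cp^{-2}(p^2+\dim L)\le C.\tag{14}$$

*Step 4: combining the bounds.* Split $bL$ into $L_\beta$ and its orthogonal complement for the $L^2(P_\beta)$ inner product. By (11), the projection of $g_u$ onto $L_\beta$ has squared norm at most $C\sqrt p\sum_i(\mathbb E_\beta[f_ig_u])^2$. By (8), each unit vector $f$ of the complement satisfies $\sum_u(\mathbb E_\beta[fg_u])^2\le C$. Part 3 now follows from (14) and (10). ∎

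#### 3) The information inequality

We finish with a Bayesian Cramér–Rao argument along vector fields, in the manner of [20]. First suppose that $k<D$. Apply Lemma 3 with $A=2C_1+8$, and then apply Lemma 4 to the resulting space $L$.

*Step 1: test functions.* The score in direction $v$ is $s_v=\epsilon\,\mathbf x^Tv$. Put $v_u^0=e_u+2M_u\beta$. Expanding $g_u$ gives

$$h_u^0:=s_{v_u^0}+g_u=\epsilon x_u+(\mathbf x^TM_u\mathbf x-\operatorname{Tr}M_u)+(\epsilon^2-1)\beta^TM_u\beta.$$

The three terms are orthogonal. Also $e_u^TM_u\beta=\|M_u\|_F^2$, because $\mathcal P$ is a projection. Hence

$$2e_u^Tv_u^0-\|h_u^0\|_\beta^2=1+2\|M_u\|_F^2-2(\beta^TM_u\beta)^2.\tag{15}$$

Here $\sum_u(\beta^TM_u\beta)^2=\|\mathcal P(\beta\beta^T)\beta\|^2\le r^6$.

Let $v_u$ be the component of $v_u^0$ tangent to the sphere. The last bound implies $\sum_u\|v_u-v_u^0\|^2\le C$. Define

$$\hat g_u=g_u-\Pi_\beta g_u,\qquad h_u=s_{v_u}+b\hat g_u.$$

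By construction, $\mathbb E_\beta[f\,b\hat g_u]=0$ for every $f\in L$. Furthermore,

$$h_u-h_u^0=s_{v_u-v_u^0}-(1-b)g_u-b\,\Pi_\beta g_u.$$

Lemma 4 and (8) thus give $\operatorname{avg}\sum_u\|h_u-h_u^0\|_\beta^2\le Cp^{1-c}$.

Let $E_{ij}$, $i\le j$, be the standard orthonormal basis of the symmetric matrices. Then

$$2\operatorname{avg}\sum_ua_u\|M_u\|_F^2=\frac{r^2}{p}\sum_{i\le j}(a_i+a_j)\|\mathcal PE_{ij}\|_F^2\ge\frac{r^2}{p}\operatorname{tail}_{\dim L}(a).$$

The inequality holds because the numbers $\|\mathcal PE_{ij}\|_F^2$ lie in $[0,1]$ and sum to at least $D-\dim L$. Since $\|h_u^0\|_\beta\le C$, (15) and the Cauchy–Schwarz inequality yield

$$\operatorname{avg}\sum_ua_u\big(2e_u^Tv_u-\|h_u\|_\beta^2\big)\ge V(\dim L)-Cp^{1-c}.\tag{16}$$

*Step 2: a pointwise bound.* Let $(\beta,u)$ be tame and satisfy (7) with $f\in L$. Write $\psi=\psi_{\beta,u}$, and let $E$ be the exceptional set in (7), so that $P_\beta(E)\le\eta$. Part 2 of Lemma 4 gives

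$$\|bf\|_\beta\le\|\psi\|_\beta+\eta+\sqrt\eta\,p^{C_1}\|bf\|_\beta.$$

As $\sqrt\eta\,p^{C_1}=p^{-4}$, we get $\|bf\|_\beta\le2\sqrt p$. The same part of Lemma 4 and (8) give

$$\|\hat g_u\mathbf 1_E\|_\beta\le C\eta^{1/4}+C\sqrt\eta\,p^{C_1}\le Cp^{-2}.$$

Therefore

$$|\mathbb E_\beta[\psi\,b\hat g_u]|=|\mathbb E_\beta[(\psi-f)\,b\hat g_u]|\le C\eta+3\sqrt p\cdot Cp^{-2}\le1/p.$$

From $\rho_u\ge\|\psi\|_\beta^2\ge2\mathbb E_\beta[\psi h_u]-\|h_u\|_\beta^2$, we conclude that

$$\rho_u\ge2\mathbb E_\beta[\psi s_{v_u}]-\|h_u\|_\beta^2-2/p.\tag{17}$$

If the pair is not tame, then $2\mathbb E_\beta[\psi s_{v_u}]\le C\sqrt{\rho_u}\le\rho_u$, so (17) still holds. The remaining pairs have probability at most $1/p$. For them, $\rho_u\ge2\mathbb E_\beta[\psi s_{v_u}]-\|v_u\|^2$, so (17) holds with $C$ in place of $2/p$.

*Step 3: removing the bias.* Let $\mathrm{bias}_u(\beta)=\mathbb E_\beta\widehat\beta_u-\beta_u$. Differentiating the likelihood and using symmetry,

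$$\mathbb E_\beta[\psi s_{v_u}]=\partial_{v_u}\mathbb E_\beta\widehat\beta_u=e_u^Tv_u+\partial_{v_u}\mathrm{bias}_u.$$

The tangent field $v_u=(I-\beta\beta^T/r^2)(e_u+2M_u\beta)$ has Jacobian of operator norm at most $C$. Its divergence on the sphere is thus at most $Cp$ in size. Integrating by parts and using $m\ge p^6$,

$$2|\operatorname{avg}\partial_{v_u}\mathrm{bias}_u|\le Cp\operatorname{avg}\sqrt{\rho_u/m}\le\frac{1+\operatorname{avg}\rho_u}{p}.$$

Multiply (17) by $a_u$, sum over $u$, and average over $\beta$. With (16), this gives

$$(1+1/p)\operatorname{avg}\sum_ua_u\rho_u\ge V(k+2)-Cp^{1-c}.$$

The bounds on $V$ at the start of the Appendix turn this into (4).

If $k\ge D$, take $M_u=0$ and $h_u=s_{v_u}$. Then (17) holds for every pair, and (16) holds with $V(D)=\sum_ua_u$ on the right. Step 3 again gives (4). ∎

### C. Proofs of the Corollaries

*Corollary 1.* Cap at $D$ both the largest $k$ allowed by (3) and the $k$ in (4). Each is then within $o(p^2)$ of $\min(D,2B/\log_2m)$. Since $V$ changes by at most $2r^2/p$ per unit, the first formula follows. For the predictor, $V(k)=p+r^2(p+1-2k/p)$ when $k\le D$, which gives the second.

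The minimax error is at least the average error. For the reverse inequality, take $\mathcal K$ to be the edges of a regular circulant graph with at most $k$ edges and degree at least $2k/p-3$. The main term of Lemma 1 is then at most $V(k)+3r^2$ for every $\|\beta\|\le r$. The remainder estimates in Appendix A hold uniformly on this ball. ∎

*Corollary 2.* Here the $k$ in (4) is at most $4B/\log_2m+1=o(p^2)$. So $V(k)=V(0)-o(p)$, and for the predictor $V(0)/m$ equals (1). ∎

*Corollary 3.* For $k<D$, let $L$ be spanned by $1$ and the coordinates of $\phi$, and construct $v_u$ and $h_u$ as above. The delta method gives $\tau_u^2=\|\psi\|_\beta^2$, where

$$\psi=\nabla\Theta_u(\mathbb E_\beta\phi)^T(\phi-\mathbb E_\beta\phi)\in L.$$

Bounded second moments allow us to differentiate $\Theta(\mathbb E_\beta\phi)=\beta$ along the sphere. This gives $\mathbb E_\beta[\psi s_{v_u}]=e_u^Tv_u$. Since $b\hat g_u$ is orthogonal to $L$, we obtain $\tau_u^2\ge2e_u^Tv_u-\|h_u\|_\beta^2$, and (16) applies. For $k\ge D$, take $M_u=0$ as before. ∎

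*Corollary 4.* Almost surely, the empirical law of the rows converges to $\mathcal N(0,I_p)$ in the Wasserstein-1 distance. Split each tag into two independent uniform tags. Using the first, map a Gaussian $\mathbf x$ to a uniformly distributed row index $l$, in such a way that $\mathbb E\|\mathbf x-\mathbf x_l\|\to0$.

Given an estimator for $X$, feed it $l$, the response $y$, and the second tag. The composed estimator lies in $\mathcal S(B)$. The simulated input differs from genuine sampling of $X$ by at most

$$mr\,\mathbb E\|\mathbf x-\mathbf x_l\|+m^2/n$$

in total variation, where the second term accounts for repeated rows. After clipping, the loss is at most $4pr^2$. The two risks therefore differ by a quantity that tends to zero, uniformly over estimators. ∎
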